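# Differential Privacy via Mechanism Design: Sums and Single-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

McSherry and Talwar observed that differential privacy discourages lying whatever the participants' utility functions are, both in expectation and with high probability over the mechanism's coins. We ask whether these guarantees can be had more cheaply than privacy itself.

For the high-probability guarantee and the release of a sum of vectors in a large population, they cannot. Suppose there are $N$ types and at least $N/\delta$ users, and that under every utility function each user has a profitable lie with probability at most $\delta\le 1/8$. Then some mechanism with pure $O(\delta)$-differential privacy has the same error up to a constant factor, in every norm and dimension. Hence resistance to single users can be upgraded to resistance to coalitions, which we show is false for nonlinear statistics. The proof uses Plünnecke's inequality from additive combinatorics.

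For single-price digital goods auctions with $n$ bidders, the two guarantees have different costs. Suppose that, under every utility function, no bidder at all may gain from lying except with probability $\delta$. For small $\delta$ and large $\delta n$, the optimal regret is then $\Theta(\ln(\delta n)/\delta)$, which the exponential mechanism attains. If only the expected gain must be at most $\delta$, a simple auction has regret $1/(2\delta)$ for every $n$. This is optimal to within an additive $1/2$ as $n\to\infty$.

## 1 Introduction

A participant who can barely move the outcome of a computation has little to gain by lying to it. McSherry and Talwar [22] made this idea into a method of mechanism design, using the following notion from [8].

**Definition 1 (Differential Privacy)** *A mechanism $M$ gives $\epsilon$-differential privacy if $\Pr[M(D)\in E]\le e^{\epsilon}\Pr[M(D')\in E]$ for every event $E$ and all data sets $D,D'$ that differ in one user's report.*

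A distinctive feature of their method is that it needs no model of what the users want. Any function of the outcome may serve as a utility. They state the resulting protection in three forms. The first bounds the relative change in the expectation of every non-negative utility; taking indicator functions shows that this restates Definition 1. The other two are familiar solution concepts. One concerns expected gain.

**Definition 2 (Dominance)** *A mechanism is $\delta$-dominant if, for every data set and every measurable utility $u$ from outcomes to $[0,1]$, no user can raise the expectation of $u$ by more than $\delta$ by changing her report.*

The other concerns a user who knows the coins. It is the notion of truthfulness with high probability [1, 14], here required for all utilities.

**Definition 3 (Truthfulness with High Probability)** *Regard a mechanism as a deterministic function of the reports and the coins. It is $t$-truthful with probability $1-\delta$ if the following holds for every data set, every measurable utility $u$, and every coalition of at most $t$ users: with probability at least $1-\delta$ over the coins, no change in the coalition's reports raises $u$. It is* uniformly *so if, with probability at least $1-\delta$, this holds for all such coalitions at once.*

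(When there are infinitely many possible reports, failure probabilities are outer probabilities.)

In two remarks, McSherry and Talwar report from a manuscript of Chaudhuri et al. [6] that every $\epsilon$-differentially private mechanism can be implemented to be uniformly $t$-truthful with probability $1-2\epsilon t$.

Definitions 2 and 3 look much weaker than privacy. Both allow a mechanism to publish a user's record outright with probability $\delta$. A designer who cares only about incentives might therefore expect to do better by giving up privacy. We ask whether she can. To our knowledge, the converse of the two remarks has not been studied.

### 1.1 Statement of Results and Comparison with Related Work

We treat the two kinds of problem that appear in [22]: releasing a numerical statistic, and setting a price. All of our incentive notions quantify over arbitrary utilities. Our lower bounds make no claim about mechanisms that are truthful only for quasi-linear bidders.

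**Truthfulness Yields Privacy for Sums** Let $X$ be a set of $N$ types and let $a:X\to\mathbb R^d$. For $D=(x_1,\dots,x_n)$ put $F(D)=\sum_i a(x_i)$. This covers every collection of linear queries, including histograms and revenue tables. Fix any norm on $\mathbb R^d$. The *error* of a mechanism is $\max_D \mathbb E\|M(D)-F(D)\|$.

**Theorem 1** *Let $0<\delta\le1/8$ and $\alpha>0$. Suppose that, for one population size $n\ge N/\delta$, some mechanism is $1$-truthful with probability $1-\delta$ and has error at most $\alpha$. Then there is a random vector $Z$ with $\mathbb E\|Z\|\le72\alpha$ such that $F(D)+Z$ gives $48\delta$-differential privacy for every population size.*

The original mechanism need not be private, anonymous, or of additive form. The constants are independent of the dimension, the norm and the queries, and the condition on $n$ is necessary up to a constant factor. We make no claim of computational efficiency.

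Together with the remarks in [22], Theorem 1 says that for sums in large populations, truthfulness with high probability and pure differential privacy cost the same. Passing to privacy and back gives a statement purely about incentives.

**Corollary 2** *Under the hypotheses of Theorem 1, for every population size there is a mechanism with error at most $72\alpha$ that is uniformly $t$-truthful with probability $e^{-96\delta t}$, for all $t$ simultaneously.*

Thus protection against one designated user buys protection against every small coalition. This depends on linearity, and low sensitivity is not enough.

**Theorem 3** *Let $k\ge1$, $d\ge16$ and $0<\delta\le1/48$. For a suitable population size there is a statistic in Euclidean $\mathbb R^d$, which one user can move by at most $1$, with the following property. It can be released $k$-truthfully with probability $1-\delta$ and error $3k\sqrt d/\delta$, but every release that is $(k+1)$-truthful with probability $1-\delta$ has error $\Omega(d/\delta)$.*

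**Applications to Digital Goods Auctions** Here $n$ unit-demand bidders submit bids $b_i\in[0,1]$, and the outcome is one price $p\in[0,1]$. The revenue is $q(b,p)=p\cdot|\{i:b_i\ge p\}|$, and $OPT=\max_pq(b,p)$. The *regret* of an auction is the largest value, over $b$, of $OPT$ minus the expected revenue.

The exponential mechanism of [22] gives $\epsilon$-differential privacy and loses at most $3\ln(e+\epsilon^2\,OPT\,n)/\epsilon$. We show that the uniform high-probability guarantee already forces a logarithm.

**Theorem 4** *There is a constant $C$ such that, for $0<\delta\le1/80$ and $n\ge C/\delta$, the least regret of a single-price auction that is uniformly $1$-truthful with probability $1-\delta$ is $\Theta(\ln(\delta n)/\delta)$.*

The guarantee in expectation does not force it.

**Theorem 5** *For $0<\delta\le1$ there is a $\delta$-dominant single-price auction whose revenue is always at least $OPT-1/\delta$ and whose regret is at most $1/(2\delta)$. Conversely, for fixed $\delta$, every $\delta$-dominant single-price auction has regret at least $1/(2\delta)-1/2-o(1)$ as $n\to\infty$.*

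This auction keeps the additive forms of all three properties advertised in [22]: approximate truthfulness for arbitrary utilities, resistance to collusion, and repeatability. Its loss does not depend on the size of the market.

#### 1.1.1 Previous Work in Privacy

Several known conversions turn stability into privacy. Propose-test-release [7] and the reductions from robust estimation [3, 17] start from stability under *many* simultaneous changes. Replicable algorithms can be made approximately private at a polynomial cost in sample size [5]. The purification method of Lin et al. [21] starts from $(\epsilon,\delta)$-privacy with $\delta$ exponentially small in the dimension. Theorem 1 starts from stability under one change, allows a constant failure probability, and ends with pure privacy.

Several of our tools are borrowed. Averaging over inputs to obtain additive noise is used by Bhaskara et al. [4]. Discounting an outcome by its distance from a target is the idea of the inverse sensitivity mechanism [2], and of the likelihood envelope of Fitzsimons [11]. The logarithm of the first integral in Lemma 9 is the maximal leakage of [19]. The packing bound in Section 3.5 follows Hardt and Talwar [15]. The new step is to control all distances from a hypothesis about distance one. For this we use the inequality of Plünnecke [25], in the form due to Petridis [24].

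#### 1.1.2 Previous Work in Mechanism Design

Goldberg and Hartline [12, 13, 14] obtain truthfulness with high probability from *consensus estimates*, which are random roundings that few bidders can disturb. Theorem 1 shows that, for a vector-valued sum in a large population, no such rounding beats private noise by more than constant factors. Nissim, Smorodinsky and Tennenholtz [23] and Huang and Kannan [18] go from privacy to exact truthfulness, for structured utilities.

The work closest to Theorem 5 is that of Epasto et al. [10], who point out that stability in total variation suffices for approximate truthfulness. Their loss for digital goods still grows with the market. They also prove that choosing among $m$ options with arbitrary scores costs $\Omega(\ln m/\delta)$. We avoid that bound by using the order on prices. Our rule resembles the noisy-threshold scan of the sparse vector technique [9], with no noise on the individual scores. It also resembles profit extraction [12], except that it takes the highest price that meets a revenue target instead of the lowest.

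### 1.2 Paper Outline

Section 2 restates the two solution concepts as stability properties. Section 3 builds the private mechanism of Theorem 1 and shows the limits of the construction. Section 4 treats auctions, and Section 5 lists open problems.

## 2 Truthfulness as a Stability Property

The facts in this section are elementary or known. Outcomes lie in $\mathbb R^d$ or $[0,1]$.

### 2.1 Pivotal Users

For fixed coins, call a coalition *pivotal* at $D$ if some change in its reports changes the outcome.

**Lemma 6** *If $M$ is $t$-truthful with probability $1-\delta$, then at every $D$ each coalition of at most $t$ users is pivotal with probability at most $2\delta$. If $M$ is uniformly so, then some such coalition is pivotal with probability at most $2\delta$.*

**Proof:** Let $u$ be an injective Borel map from outcomes to $[0,1]$. A pivotal coalition can raise either $u$ or $1-u$. ■

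### 2.2 From Privacy to Truthfulness

The next lemma contains the result attributed to [6]. We prove it by the correlated sampling method of [16, 20].

**Lemma 7** *Let $X$ be finite, and let $p_D$ be the density of $M(D)$ with respect to a common measure. There is an implementation of $M$ in which, for every nonempty family $\mathcal D\subseteq X^n$, all members of $\mathcal D$ have the same outcome with probability at least*
$$\int\min_{D\in\mathcal D}p_D\Big/\int\max_{D\in\mathcal D}p_D .$$
*If $M$ gives $\epsilon$-differential privacy, this implementation is uniformly $t$-truthful with probability $e^{-2\epsilon t}$ for every $t$.*

**Proof:** The ratio does not depend on the common measure. Take that measure to be the sum $\mu$ of the laws of all the $M(D)$, so that $p_D\le1$. The coins are independent pairs $(r_j,u_j)$, with $r_j$ drawn from $\mu$ normalized and $u_j$ uniform on $[0,1]$. On input $D$, output the first $r_j$ with $u_j<p_D(r_j)$. This has the right law.

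All members of $\mathcal D$ agree if the first pair below $\max_Dp_D$ is also below $\min_Dp_D$, and this has the stated probability. For the last claim, let $\mathcal D$ consist of the data sets within $t$ changes of $D$. Their densities lie between $e^{-\epsilon t}p_D$ and $e^{\epsilon t}p_D$. ■

### 2.3 Collusion and Repetition in Expectation

**Lemma 8** *A mechanism is $\delta$-dominant if and only if changing one report moves its outcome by at most $\delta$ in total variation. In that case a coalition of $t$ users gains at most $t\delta$ in any $[0,1]$-valued utility. An adaptive sequence of $\delta_j$-dominant mechanisms, run on the same reports, is $(\sum_j\delta_j)$-dominant.*

**Proof:** Total variation distance is the largest difference in the expectation of a $[0,1]$-valued function. The second claim is the triangle inequality. For the third, couple the two executions round by round for as long as they agree. ■

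## 3 A General Conversion to Differential Privacy

We now prove Theorem 1. Fix a type $x_0$. After translating, we may assume $a(x_0)=0$. Put
$$B=a(X),\qquad \Delta=\max_{b\in B}\|b\|,\qquad \eta=4\delta\le\tfrac12,\qquad\beta=\tfrac32\alpha .$$
Note that $0\in B$. We write $|S|$ for the Lebesgue measure of $S\subseteq\mathbb R^d$, and $tB$ for the sumset $B+\dots+B$ with $t$ terms, where $0B=\{0\}$.

The plan is to extract from the truthful mechanism a set of small radius that grows little when $B$ is added once. Plünnecke's inequality gives a subset that continues to grow slowly as $B$ is added repeatedly. Exponentially decaying weights on these sumsets then give the private noise.

### 3.1 From Coins to a Set with Small Boundary

**Lemma 9** *Under the hypotheses of Theorem 1 there is a probability density $g$ on $\mathbb R^d$ with*
$$\int\max_{b\in B}g(y-b)\,dy\le1+\eta,\qquad\int\|y\|\,g(y)\,dy\le\beta .\tag{1}$$

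**Proof:** For a user $i$ and reports $D_{-i}$ of the others, define
$$Q_{i,D_{-i}}(E)=\Pr[\,i\text{ is not pivotal and the outcome lies in }E\,].$$
This does not depend on the report of $i$. It has mass at least $1-2\delta$ by Lemma 6. For every $x\in X$, it is dominated by the law of the outcome when $i$ reports $x$.

Let $H_n$ be the set of histograms of $n$ users, and for a histogram $z$ write $F(z)=\sum_xz_xa(x)$. For $z\in H_n$, let $P_z$ be the law of $M(D)$ when $D$ is a uniformly random data set with histogram $z$. For $w\in H_{n-1}$, let $Q_w$ be the average of $Q_{i,D_{-i}}$ over uniform $i$ and uniform $D_{-i}$ with histogram $w$. Inserting $x$ at a random position of a random arrangement of $w$ gives a random arrangement of $w+e_x$. Hence
$$Q_w\le P_{w+e_x}\qquad\text{for all }x\in X.\tag{2}$$

Define two measures on $\mathbb R^d$:
$$\gamma(E)=\frac1{\#H_{n-1}}\sum_{w\in H_{n-1}}Q_w\{r:F(w)-r\in E\},$$
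$$\pi(E)=\frac1{\#H_{n-1}}\sum_{z\in H_n}P_z\{r:F(z)-r\in E\}.$$
By (2) and the injectivity of $w\mapsto w+e_x$, the translate of $\gamma$ by any $b\in B$ is at most $\pi$. The mass of $\gamma$ is at least $1-2\delta$. The mass of $\pi$ is
$$\#H_n/\#H_{n-1}=(n+N-1)/n\le1+\delta .$$
Taking $x=x_0$ in (2) gives $\int\|y\|\,d\gamma\le\alpha$.

Convolve both measures with the uniform distribution on the ball of radius $\alpha/8$, so that they have densities. Let $g$ be the density obtained from $\gamma$, normalized. Since $\delta\le1/8$, the first integral in (1) is at most $(1+\delta)/(1-2\delta)\le1+4\delta$. The second is at most $\alpha/(1-2\delta)+\alpha/8\le\beta$. ■

**Lemma 10** *We have $\Delta\le16\eta\beta$. Moreover, the ball of radius $8\beta$ about the origin contains a Borel set $S_0$ with $|S_0+B|<(1+5\eta)|S_0|$.*

**Proof:** Let $b\in B$. Since $0\in B$, (1) shows that $g$ is within $\eta$ of its translate by $b$ in total variation. For $t=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$, the function $\min\{g(y),g(y-tb)\}$ therefore has integral at least $1/2$. Integrating $t\|b\|\le\|y\|+\|y-tb\|$ against it gives $t\|b\|/2\le2\beta$. So $\|b\|\le16\eta\beta$.

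Let $\psi(y)=\max\{0,1-\|y\|/(8\beta)\}$ and $\phi=g\psi$. Then $\int\phi\ge7/8$, and $\psi(y-b)\le\psi(y)+2\eta$ for $b\in B$. Writing $g^*(y)=\max_bg(y-b)$, we get
$$\int\max_b\phi(y-b)\,dy\le\int g^*\psi+2\eta\int g^*\le\int\phi+\eta+2\eta(1+\eta)<(1+5\eta)\int\phi .$$
The left side equals $\int_0^\infty|\{\phi>s\}+B|\,ds$, while $\int\phi=\int_0^\infty|\{\phi>s\}|\,ds$. So some level set $\{\phi>s\}$ with $s>0$ serves as $S_0$. ■

### 3.2 From One Step to Many

A set that grows little in one step may grow enormously in the second. Plünnecke's inequality says that some subset of it does not. We adapt the proof of Petridis [24] to Lebesgue measure.

**Lemma 11** *Let $S_0$ be a bounded Borel set and $B$ a finite set, with $|S_0+B|<\kappa|S_0|$. There is a Borel set $S\subseteq S_0$ with $|S|>0$ such that $|S+C+B|\le\kappa|S+C|$ for every finite $C\subseteq\mathbb R^d$.*

**Proof:** Put $\Psi(A)=\kappa|A|-|A+B|$. Call a Borel set $A\subseteq S_0$ *admissible* if $\Psi(A)\ge\Psi(S_0)$. Choose admissible sets $S_0\supseteq S_1\supseteq\cdots$ such that $|S_{j+1}|$ is within $2^{-j}$ of the infimum of the measures of admissible subsets of $S_j$. Let $S=\bigcap_jS_j$.

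We have $|S|=\lim|S_j|$ and $|S+B|\le\lim|S_j+B|$. So $S$ is admissible, and $|S|>0$ because $\Psi(S_0)>0$. By construction, no subset of $S$ with smaller measure is admissible. A subset of equal measure has the same value of $\Psi$, because $B$ is finite. Thus $\Psi(S')\le\Psi(S)$ for all Borel $S'\subseteq S$, that is,
$$|S+B|-|S'+B|\le\kappa\,(|S|-|S'|).\tag{3}$$

Now induct on $C$, starting from the empty set. To add a point $c$, let $S'=\{s\in S:s+c\in S+C\}$. Adding $c$ increases $|S+C|$ by exactly $|S|-|S'|$. Since $S'+c+B\subseteq S+C+B$, it increases $|S+C+B|$ by at most $|S+B|-|S'+B|$. Inequality (3) completes the step. ■

Apply Lemma 11 to the set of Lemma 10, with $\kappa=1+5\eta$. Taking $C=tB$ gives
$$|S+(t+1)B|\le e^{5\eta}\,|S+tB|\qquad\text{for all }t\ge0 .\tag{4}$$

**Definition 4** *Let $\nu$ be the probability density proportional to*
$$\sum_{t\ge0}e^{-6\eta t}\,\mathbf 1_{S+tB}.$$
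*Draw $Y$ and $Y'$ independently from $\nu$, let $Z=Y-Y'$, and release $F(D)+Z$.*

The sum is integrable by (4). We use two draws because $B$ need not be symmetric, so that one draw protects against shifts in only one direction.

### 3.3 Privacy

**Theorem 12 (Privacy)** *The density $\zeta$ of $Z$ satisfies $\zeta(z+b-b')\ge e^{-12\eta}\zeta(z)$ for all $z$ and all $b,b'\in B$. Hence $F(D)+Z$ gives $12\eta$-differential privacy.*

**Proof:** If $y\in S+tB$ then $y+b\in S+(t+1)B$. So $\nu(y+b)\ge e^{-6\eta}\nu(y)$, and
$$\zeta(z+b-b')=\int\nu(z+y+b)\,\nu(y+b')\,dy\ge e^{-12\eta}\int\nu(z+y)\,\nu(y)\,dy=e^{-12\eta}\zeta(z).$$
A change in one report moves $F$ by a vector of the form $b-b'$. ■

### 3.4 Accuracy

**Theorem 13 (Accuracy)** *We have $\mathbb E\|Z\|\le48\beta$.*

**Proof:** To draw $Y$, choose an integer $T\ge0$ with $\Pr[T=t]$ proportional to $e^{-6\eta t}|S+tB|$, and then a uniform point of $S+TB$. By (4), $\Pr[T=t+1]\le e^{-\eta}\Pr[T=t]$. Summing gives $\Pr[T\ge t]\le e^{-\eta t}$, so $\mathbb E\,T\le1/\eta$. Since $\|Y\|\le8\beta+\Delta T$, Lemma 10 gives $\mathbb E\|Y\|\le24\beta$. ■

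Theorem 1 follows, as $12\eta=48\delta$ and $48\beta=72\alpha$. Corollary 2 then follows from Lemma 7.

**Remark:** The condition $n\ge N/\delta$ cannot be relaxed to $n=o(N/\delta)$. Let $F$ be the histogram, with the Euclidean norm. Keep each user with probability $\delta$, and release $1/\delta$ times the histogram of those kept. This is $1$-truthful with probability $1-\delta$ and has error at most $\sqrt{n/\delta}$. On the other hand, additive noise with $\epsilon$-differential privacy, for $\epsilon\le1/2$, has mean absolute value $\Omega(1/\epsilon)$ in each coordinate, by the first argument in Lemma 10. Its error is therefore $\Omega(\sqrt N/\epsilon)$.

### 3.5 Nonlinear Statistics

We now prove Theorem 3. Let $X=\{\pm1/\sqrt d\}^d$. Divide the users into at least $2^d/\delta$ blocks, each of size $k+1$. A block contributes $v$ if all its members report $v$, and contributes $0$ otherwise. Let $F$ be the sum of the contributions. One user moves $F$ by at most $1$.

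**Proof of Theorem 3:** *Coalitions of size $k$.* Release $F(D)+\sigma G$, where $G$ is a standard Gaussian vector and $\sigma=3k/\delta$, implemented as in Lemma 7. The error is at most $\sigma\sqrt d$.

A coalition of at most $k$ users meets at most $k$ blocks. Each of these blocks contains an outsider, whose report we call $v_j$. Whatever the coalition reports, $F=F_0+b$, where $F_0$ is fixed and $b$ is the sum of some of the $v_j$. At the point $F_0+\sigma G$, the ratio of the density centered at $F_0+b$ to the density centered at $F_0$ is
$$\exp\big(\langle G,b\rangle/\sigma-\|b\|^2/(2\sigma^2)\big).$$

Put $s=k/\sigma\le1$ and $W=\sum_j|\langle G,v_j\rangle|/\sigma$. The ratio lies between $e^{-W-s^2/2}$ and $e^W$. By Jensen's inequality, $\mathbb Ee^{-W}\ge e^{-s}$ and
$$\mathbb Ee^W\le\mathbb Ee^{s|G_1|}\le e^{s+s^2/2}.$$
By Lemma 7, the coalition is not pivotal with probability at least $e^{-2s-s^2}\ge1-3s=1-\delta$.

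*Coalitions of size $k+1$.* Suppose a mechanism with error at most $\alpha$ is $(k+1)$-truthful with probability $1-\delta$. Restrict it to unanimous blocks, and treat each block as one user. This gives a mechanism for a sum over $X$ that satisfies the hypotheses of Theorem 1. We obtain noise $Z$ with $\mathbb E\|Z\|\le72\alpha$ that satisfies Theorem 12, with privacy parameter $\epsilon=48\delta\le1$.

By Hoeffding's inequality and greedy selection, $X$ contains at least $e^{d/8}$ points $v$ at pairwise distance at least $1$. Fix $v_0\in X$ and let $t=\lfloor d/(16\epsilon)\rfloor\ge d/(32\epsilon)$. The open balls of radius $t/2$ about the points $t(v-v_0)$ are disjoint. Each contains $Z$ with probability at least $e^{-\epsilon t}\Pr[\|Z\|<t/2]$. Hence
$$\Pr[\|Z\|<t/2]\le e^{\epsilon t-d/8}\le1/e .$$
It follows that $\alpha=\Omega(t)=\Omega(d/\delta)$. ■

## 4 Applications to Pricing and Auctions

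Both lower bounds in this section perturb a market in which many prices tie. Given integers $m,L\ge1$ with $n_0=n-mL>0$, put $p_0=0$ and
$$p_j=\frac{n_0}{n_0+L(m-j)},\qquad 1\le j\le m .$$
In the *base profile*, $n_0$ bidders bid $p_m=1$, and for each $j\in\{1,\dots,m\}$ a group of $L$ bidders bids $p_{j-1}$. Each of the prices $p_1,\dots,p_m$ then earns exactly $n_0$.

All bids that we use lie in $\{p_0,\dots,p_m\}$. Rounding the posted price up to one of $p_1,\dots,p_m$ therefore loses no revenue. It also cannot create a pivotal bidder or increase a total variation distance. We write $J$ for the index of the rounded price.

We also use a standard fact. Choosing among $m$ options with probability proportional to $\exp(\epsilon\cdot\text{score})$ loses at most $\ln m/\epsilon$ in expected score. If one user changes each score by at most $1$, this choice gives $2\epsilon$-differential privacy [22, Theorem 6].

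### 4.1 Truthfulness with High Probability

**Proof of Theorem 4:** *Upper bound.* Let $m=\lceil\delta n\rceil$. Choose $p\in\{1/m,\dots,1\}$ with probability proportional to $\exp(\delta q(b,p)/4)$. The regret is at most $n/m+4\ln m/\delta$. The auction gives $(\delta/2)$-differential privacy and depends only on the bids rounded down to the grid. So Lemma 7 makes it uniformly $1$-truthful with probability $e^{-\delta}\ge1-\delta$.

*Lower bound.* Take $C=e^{42}$ and $\lambda=80\delta\le1$. Let $L$ be the largest even integer not exceeding $\ln(\delta n)/\lambda$, so that $\lambda L\ge40$. Let $m=\lceil4e^{\lambda L/2}\rceil\le5\sqrt{\delta n}$. Then $2mL\le n$, so $p_j\ge1/2$ for all $j\ge1$.

For $z\in\{0,\dots,L\}^m$, modify the base profile by letting the first $z_j$ bidders of group $j$ raise their bids from $p_{j-1}$ to $p_j$. The price $p_j$ now earns $n_0+p_jz_j$. Draw $z$ from the distribution $\mu(z)\propto\exp(-\lambda\sum_jz_j)$. The coordinates are independent, and each is at least $L/2$ with probability at least $e^{-\lambda L/2}/2$. Some coordinate is therefore at least $L/2$ with probability at least $1-e^{-2}$, and
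$$\mathbb E\,OPT\ge n_0+L/5 .\tag{5}$$

Fix the coins, and let $A$ be the set of $z$ at which no bidder is pivotal. If $z\in A$, $J(z)=j$ and $z_j\ge1$, then $J(z-e_j)=j$. So the map $z\mapsto z-e_{J(z)}$ is injective on these points, since $j$ can be recovered from the image. The map also multiplies $\mu$ by $e^\lambda$. Summing $z_J$ over its image, with weights $\mu$, gives
$$\mathbb E\,z_J\ge e^\lambda\,\mathbb E\big[\max\{z_J-1,0\}\,\mathbf 1_A\big]\ge e^\lambda\big(\mathbb E\,z_J-1-L\,\mu(A^c)\big).$$

Now average over the coins. By Lemma 6, $\mu(A^c)$ has mean at most $2\delta$. Since $1-e^{-\lambda}\ge\lambda/2$,
$$\mathbb E\,z_J\le\frac{1+2\delta L}{\lambda/2}=\frac2\lambda+\frac L{20}\le\frac L{10}.$$
The expected revenue is thus at most $n_0+L/10$. By (5), the regret is at least $L/10=\Omega(\ln(\delta n)/\delta)$. ■

### 4.2 Truthfulness in Expectation

**Definition 5** *The* threshold auction *draws $\theta$ uniformly from $[OPT-1/\delta,\,OPT]$ and posts the highest price $p\in[0,1]$ with $q(b,p)\ge\theta$.*

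This price exists because $q(b,\cdot)$ is upper semicontinuous. The revenue is at least $\theta$, which gives both revenue bounds in Theorem 5. For a fixed value of $OPT-\theta$, one bidder may well change the price. She has little effect, however, on its distribution.

**Lemma 14** *Fix all bids but one. There is a measure of mass $1-\delta$ that is dominated by the law of the price, whatever the remaining bid is.*

**Proof:** Let $R=1/\delta\ge1$. Let $q_x$ be the revenue curve when the remaining bid is $x$. For $p\in[0,1]$ define
$$U_x(p)=\max_{p\le p'\le1}q_x(p'),\qquad V_x(p)=U_x(0)-U_x(p).$$
The function $V_x$ is non-decreasing. The posted price is at least $p$ exactly when $\theta\le U_x(p)$. So
$$\Phi_x(p):=R\cdot\Pr[\text{price}<p]=\min\{R,V_x(p)\}.$$
For $p>1$ we have $\Phi_x(p)=R$.

We compare every bid $x$ with the bid $1$. The difference $h(p)=q_1(p)-q_x(p)=p\,\mathbf 1[p>x]$ is non-decreasing and takes values in $[0,1]$. Hence $U_1-U_x$ takes values in $[0,1]$.

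We claim that $U_1-U_x$ is also non-decreasing. Let $p<p'$. Adding $h$ to $q_x$ raises its supremum over $[p,p')$ by at most $h(p')$, and raises its maximum over $[p',1]$ by at least $h(p')$. The maximum over $[p,1]$ therefore rises by no more than the maximum over $[p',1]$ does. This proves the claim. Since $V_x-V_1$ equals $U_1-U_x$ minus its value at $0$,
$$V_x-V_1\ \text{ is non-decreasing, with values in }[0,1].\tag{6}$$

Let $\Phi=\min\{R-1,\Phi_1\}$. This is the left-continuous distribution function of a measure of mass $R-1$ that does not depend on $x$. It suffices to show that $\Phi_x-\Phi$ is non-decreasing. By (6), $\Phi_x-\Phi\le1$ everywhere. Let $0\le p<p'$.

- If $p'>1$ or $V_x(p')>R$, then $\Phi_x(p')=R$ and $\Phi(p')=R-1$, using (6) in the second case. So $\Phi_x-\Phi$ equals $1$ at $p'$, which is at least its value at $p$.
- Otherwise $\Phi_x(p')-\Phi_x(p)=V_x(p')-V_x(p)\ge V_1(p')-V_1(p)\ge\Phi(p')-\Phi(p)$.

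Dividing the measure by $R$ gives the lemma. ■

**Proof of Theorem 5:** By Lemma 14, one bid moves the price by at most $\delta$ in total variation. By Lemma 8, the threshold auction is $\delta$-dominant.

For the converse, fix a $\delta$-dominant auction and an integer $c\ge2$. Take the base profile with $L=\lfloor1/\delta\rfloor$ and $m=c^L$, and let $I_0=\{1,\dots,m\}$. For $k=1,\dots,L$, do the following.

1. Cut $I_{k-1}$ into $c$ equal intervals. Let $I_k=\{j,\dots,j'\}$ be one that contains $J$ with probability at most $1/c$ under the current bids.
2. Raise one previously unmoved bid from $p_{j-1}$ to $p_{j'}$. Such a bid exists because each group has $L$ members.

Round $k$ adds one unit of demand at the prices indexed by $I_k$, and at no other grid price. In the final profile, the price $p_j$ earns $n_0+p_j\,|\{k\ge1:j\in I_k\}|$. Hence $OPT\ge n_0+p_1L$.

Exactly $L-k+1$ bids change after $I_k$ is chosen. By Lemma 8, the final profile has $\Pr[J\in I_k]\le1/c+(L-k+1)\delta$. Summing over $k$, the regret is at least
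$$p_1L-\frac Lc-\frac{\delta L(L+1)}2 .$$
As $n\to\infty$ with $c$ fixed, $p_1\to1$. Then let $c\to\infty$. Writing $1/\delta=L+f$ with $0\le f<1$, the limit is
$$L-\frac{\delta L(L+1)}2=\frac1{2\delta}-\frac12+\frac{\delta f(1-f)}2\ge\frac1{2\delta}-\frac12 .\qquad ■$$

**Remark:** The proof of Theorem 1 used truthfulness only to obtain a common part of the kind that Lemma 14 provides. The same distributional property thus yields pure privacy for sums but not for prices. Indeed, by Lemma 7 and Theorem 4, an $\epsilon$-differentially private auction with $\epsilon\le1/160$ has regret $\Omega(\ln(\epsilon n)/\epsilon)$ once $\epsilon n$ is large.

### 4.3 Constrained Pricing Problems

The same saving applies to the constrained problem of [22] with unit demands, in which the seller offers one of $k$ goods at one price. Choose the good by the exponential mechanism with parameter $\delta/4$, scoring each good by its optimal revenue. Then price it by the threshold auction with parameter $\delta/2$.

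Each stage is $(\delta/2)$-dominant, so the whole is $\delta$-dominant by Lemma 8. Its regret is at most $(4\ln k+1)/\delta$, again independent of the number of bidders.

## 5 Conclusions and Future Research

Differential privacy was proposed as a sufficient condition for truthfulness under arbitrary utilities. For the high-probability form of truthfulness, it costs no more than is necessary, up to constant factors, in the two settings studied here: sums in large populations, and single-price auctions under the uniform guarantee. For truthfulness in expectation, it costs the auctioneer a logarithmic factor that can be avoided.

**Future Directions** Theorem 4 assumes that, with high probability, no bidder at all can gain, whereas Theorem 1 needs this only for one user at a time. We do not know the optimal regret of auctions under the weaker hypothesis. Lemma 14 does not settle it, because its common part depends on the other bids, and Definition 3 requires one implementation that serves all profiles.

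The set supplied by Plünnecke's inequality is not explicit. It would be useful to know when an efficient truthful mechanism yields an efficient private one. Finally, we have no general description of the optimization problems for which the two notions have equal cost.

## References

[1] A. Archer, C. Papadimitriou, K. Talwar, and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. In *SODA*, 2003.

[2] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *NeurIPS*, 2020.

[3] H. Asi, J. Ullman, and L. Zakynthinou. From robustness to privacy and back. arXiv:2302.01855, 2023.

[4] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

[5] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023.

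[6] K. Chaudhuri, S. Kale, F. McSherry, and K. Talwar. From differential privacy to privacy with high probability. Manuscript, 2007, as reported in [22].

[7] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[9] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4):211–407, 2014.

[10] A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.

[11] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[12] A. V. Goldberg and J. D. Hartline. Competitiveness via consensus. In *SODA*, 2003.

[13] A. V. Goldberg and J. D. Hartline. Envy-free auctions for digital goods. In *ACM Conference on Electronic Commerce*, 2003.

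[14] A. V. Goldberg and J. D. Hartline. Collusion-resistant mechanisms for single-parameter agents. In *SODA*, 2005.

[15] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[16] T. Holenstein. Parallel repetition: Simplifications and the no-signaling case. In *STOC*, 2007.

[17] S. B. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. arXiv:2212.05015, 2022.

[18] Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In *FOCS*, 2012.

[19] I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 66(3):1625–1657, 2020.

[20] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM*, 49(5):616–639, 2002.

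[21] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

[22] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[23] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. arXiv:1004.2888, 2010.

[24] G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 32(6):721–733, 2012.

[25] H. Plünnecke. Eine zahlentheoretische Anwendung der Graphentheorie. *J. Reine Angew. Math.*, 243:171–183, 1970.
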